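# Strong approximation by accompanying compound Poisson laws in Hilbert space

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how much of the error in the strong invariance principle in Hilbert space comes from insisting on Gaussian approximating vectors. Götze and Zaitsev [8] showed that the Gaussian error depends on the eigenvalues of the covariance operator and can be arbitrarily close to the trivial order $\sqrt n$. Their lower bound uses coordinates that jump only a few times in $n$ steps, and such coordinates behave like Poisson variables.

We therefore replace the Wiener process by the accompanying compound Poisson process, which has the same covariance. For i.i.d. summands with a finite moment of order $\gamma>2$, and for arbitrary upper bounds on the eigenvalues, we find the worst-case error up to a power of $\log n$. Up to this factor, the error for $n$ summands is no larger than the worst-case Gaussian error for only $\sqrt n$ summands.

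We write $A\ll_t B$ if $A\le c(t)B$, and $A\asymp_t B$ if also $B\ll_t A$. Without a subscript the constant is absolute. Put $\log^*x=\max\{1,\log x\}$ and $\|\xi\|_r=(\mathbf E\|\xi\|^r)^{1/r}$. For $x\in\mathbf H=\ell^2$, let $x^{(d)}$ be its projection on the first $d$ coordinates, and let $x^{[d]}=x-x^{(d)}$.

Fix $M>0$ and a square summable sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$, and put $B_d^2=\sum_{m>d}\sigma_m^2$. We consider random vectors $Z=(Z_1,Z_2,\dots)\in\mathbf H$ such that
$$\mathbf EZ=0,\qquad \|Z\|_\gamma\le M,\qquad \mathbf EZ_m^2\le\sigma_m^2\quad(m\ge1).\tag{1}$$
A *construction* consists of independent copies $X_1,\dots,X_n$ of $Z$ and i.i.d. vectors $Y_1,\dots,Y_n$, all on one probability space. Its error is
$$\Delta_n=\max_{s\le n}\Big\|\sum_{j\le s}(X_j-Y_j)\Big\|.$$
We call a construction *infinitely divisible* if the law of $Y_1$ is infinitely divisible. We call it *Gaussian* if $Y_1$ is centered Gaussian with the covariance of $Z$. We call it *accompanying* if $Y_1$ is distributed as the sum of a Poisson(1) number of independent copies of $Z$.

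Our starting point is [8, Theorem 5].

**Theorem 1** (Götze and Zaitsev). *Let $Z$ satisfy (1) with $\gamma>2$ and have uncorrelated coordinates with variances $\sigma_m^2$. If $C(\gamma)d^{\gamma/2}(\log^*d)^{\gamma+1}M^2\le n^{1-2/\gamma}\sigma_d^2$, then there is a Gaussian construction with*
$$\|\Delta_n\|_\gamma\ll_\gamma d^{11}(\sigma_1/\sigma_d)\,Mn^{1/\gamma}+n^{1/2}B_d.$$

Our bounds are expressed through the function
$$R(t)=\inf_{d\ge1}\big\{Md^{1/2-1/\gamma}\,t^{1/\gamma}+t^{1/2}B_d\big\}.$$
The main result is the following.

**Theorem 2.** *Let $Z$ satisfy (1) with $\gamma\ge2$. For all positive integers $n$ and $d$ there is an accompanying construction with*
$$\|\Delta_n\|_{2\gamma}\ll_\gamma(\log^*n)^6\,Md^{1/2-1/\gamma}\,n^{1/(2\gamma)}+n^{1/4}B_d.\tag{2}$$
*In particular, one can achieve $\|\Delta_n\|_{2\gamma}\ll_\gamma(\log^*n)^6R(\sqrt n)$.*

The error has a finite moment of order $2\gamma$, although $Z$ need not have one.

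**Remark 1.** The variances enter the proof only through $\mathbf E\|Z^{[d]}\|^2\le B_d^2$. Taking $d=1$, we get for $\gamma>2$ and any covariance operator
$$\|\Delta_n\|_{2\gamma}\ll_\gamma n^{1/4}\|Z\|_\gamma.\tag{3}$$
In a fixed finite dimension, (2) has order $n^{1/(2\gamma)}(\log^*n)^6$. Apart from the logarithm, this is the square root of the optimal Gaussian rate $n^{1/\gamma}$ of Komlós, Major and Tusnády [9] and Sakhanenko [13].

**Remark 2.** Apply Theorem 2 independently on the blocks $(2^l,2^{l+1}]$. Since $R(t)t^{-1/\gamma}$ is nondecreasing, the Borel–Cantelli lemma gives infinite sequences for which $\Delta_n=O((\log n)^7R(\sqrt n))$ almost surely.

The history of Gaussian approximation is surveyed in [15]. For slowly decreasing eigenvalues, optimal Gaussian bounds are given in [8, 14]. The expression $d^{1/2-1/\gamma}n^{1/\gamma}$ occurs, for a single sum, in Mies and Steland [11, Theorem 2.1]. Recently Fang, Su, Wang and Wang [7, Theorem 2.3] obtained a Gaussian construction in $\mathbf R^d$ with
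$$\|\Delta_n\|_4\ll(\operatorname{tr}Q^{1/2})^{1/2}\,n^{1/4}\log^*n,$$
where $Q$ is a fourth moment operator. In $\mathbf H$ this trace may be infinite even for bounded $Z$.

Accompanying laws have mostly been studied as approximations to the distribution of one sum; see [3, 6] and, for Banach spaces, [4]. Poissonian couplings in Banach spaces were considered by Borisov [5]. The classical device of taking a Poisson number of the same summands gives, for one sum, an $L^2$ error of order $n^{1/4}\|Z\|_2$. It gives nothing better even on the line. The finite dimensional approximation of [8] treats the leading coordinates well, but pays $n^{1/2}B_d$ for the others. To prove (2) we need the advantages of both methods in one coupling. We have not found a bound of this kind in the literature.

We turn to lower bounds. As in [8, Theorem 7], the aim is to exhibit unfavorable distributions. Ours may depend on $n$.

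**Theorem 3.** *Let $\gamma>2$ and $M\ge B_0>0$. For each $n$ there is a vector satisfying (1) for which every accompanying construction has*
$$\|\Delta_n\|_2\gg_\gamma(B_0/M)\,R(\sqrt n).$$
*There is also a vector satisfying (1) for which every Gaussian construction has*
$$\|\Delta_n\|_2\gg_\gamma(B_0/M)\,R(n).$$

The next theorem shows that no other infinitely divisible law improves the two exponents in Remark 1.

**Theorem 4.** (a) *Let $d\ge0$, $B_d>0$ and $64n\sigma_{d+1}^2\le B_d^2$. There is a centered $Z$ with uncorrelated coordinates, $\mathbf EZ_m^2=\sigma_m^2$ and $\|Z\|=B_0$ almost surely, for which every infinitely divisible construction has $\|\Delta_n\|_4\gg n^{1/4}B_d$.*

(b) *Let $\gamma\ge2$. For all sufficiently large $n$ there is a centered real $Z$ with $\|Z\|_\gamma\le1$ for which every infinitely divisible construction has $\mathbf P\{\Delta_n>n^{1/(2\gamma)}/80\}\ge1/2$.*

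Part (a), with $d=0$ and $64n$ equal nonzero eigenvalues, shows that the order in (3) is exact. Section 3 treats the three families of eigenvalues considered in [8].

## 2. Proofs

We need three lemmas. The first is due to Pinelis [12, Theorem 4.1]. We write $\mathbf E_{j-1}$ for conditional expectation given the past.

**Lemma 1.** *For martingale differences $\xi_j$ in a separable Hilbert space and $r\ge2$,*
$$\Big\|\max_s\Big\|\sum_{j\le s}\xi_j\Big\|\,\Big\|_r\ll\sqrt r\,\Big\|\Big(\sum_j\mathbf E_{j-1}\|\xi_j\|^2\Big)^{1/2}\Big\|_r+r\,\big\|\max_j\|\xi_j\|\,\big\|_r.$$

In particular, adapted random variables $0\le\xi_j\le1$ satisfy
$$\Big\|\sum\xi_j\Big\|_r\ll\Big\|\sum\mathbf E_{j-1}\xi_j\Big\|_r+r.\tag{4}$$

For an array of vectors $f=(f_1,\dots,f_N)$, put
$$\bar f=\frac1N\sum f_i,\qquad|f|_2^2=\frac1N\sum\|f_i\|^2,\qquad|f|_\infty=\max\|f_i\|.$$
If $A$ is a uniformly distributed subset of $\{1,\dots,N\}$ of size $a$, then
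$$\Big\|\sum_{i\in A}(f_i-\bar f)\Big\|_r\ll\sqrt{ra}\,|f|_\infty,\qquad r\ge2.\tag{5}$$
Indeed, revealing the elements of $A$ one at a time gives a Doob martingale with $a$ increments of norm at most $2|f|_\infty$. Lemma 1 gives (5) for $r\le a$, and for $r>a$ it is trivial.

We also use repeatedly the inequality
$$\big\|\max_{i\le K}\|\xi_i\|\,\big\|_r\le K^{1/r}\max_{i\le K}\|\xi_i\|_r.\tag{6}$$

The next lemma is a variant of the self-balancing walk of Alweiss, Liu and Sawhney [2]. Their linear rule chooses a sign, and here it chooses an index.

**Lemma 2.** *Let $\Lambda\ge\max\{2,\log N\}$. Let $\eta_1,\dots,\eta_N$ lie in a Euclidean space, with $\bar\eta=0$ and $|\eta|_\infty\le1$. There are a Markov chain $h_0=0,h_1,\dots,h_N$ and vectors $\psi_j=\psi_j(h_j)$ with*
$$\mathbf E\psi_j=0,\qquad\max_i|\langle\psi_j,\eta_i\rangle|\le1/2,$$
*such that $h_{j+1}=h_j+\eta_i$, where $i$ is chosen with conditional probability $(1-\langle\psi_j,\eta_i\rangle)/N$. Moreover, for all $j$ and $u$,*
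$$\|\langle u,h_j\rangle\|_{2\Lambda}\ll\Lambda^{3/2}\|u\|.\tag{7}$$

**Proof.** Put $\varepsilon=(32\Lambda)^{-2}$. Call $h$ *good* if $\varepsilon|\langle h,\eta_i\rangle|\le1/4$ for all $i$. Let $\phi(h)=\varepsilon h$ for good $h$, and $\phi(h)=0$ otherwise. Define the chain recursively with $\psi_j=\phi(h_j)-\mathbf E\phi(h_j)$. Only (7) needs proof.

Each chosen index is unconditionally uniform, so $\mathbf Eh_j=0$. Let $\tau$ be the first $j$ for which $h_j$ is not good. We prove by induction that
$$\mathbf E\big[e^{\langle u,h_j\rangle};\,\tau\ge j\big]\le\exp\{2\|u\|^2/\varepsilon+j/N\},\qquad\|u\|\le1.\tag{8}$$
This is clear for $j=0$. Suppose it holds up to time $j$. Markov's inequality with $u=\pm\eta_i/16$ gives
$$\mathbf P\{\tau\le j\}\le2N^2e^{1-8\Lambda^2}\le e^{-2\Lambda^2}.\tag{9}$$
Since $\mathbf Eh_j=0$ and $\|h_j\|\le N$, it follows that $\|\mathbf E\phi(h_j)\|\le Ne^{-2\Lambda^2}\le1/N$.

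Let $\Sigma=N^{-1}\sum\eta_i\otimes\eta_i$, so that $0\le\Sigma\le I$. The next increment has conditional mean $-\Sigma\psi_j$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get on $\{\tau\ge j+1\}$
$$\mathbf E_j\,e^{\langle u,h_{j+1}\rangle}\le\exp\big\{\langle u-\varepsilon\Sigma u,h_j\rangle+1/N+\tfrac32\langle\Sigma u,u\rangle\big\}.$$
Now apply (8) to $u-\varepsilon\Sigma u$, whose squared norm is at most $\|u\|^2-\varepsilon\langle\Sigma u,u\rangle$. This gives (8) at time $j+1$.

For $\|u\|=1$, inequality (8) applied to $\pm u/\sqrt\Lambda$ yields
$$\mathbf P\big\{|\langle u,h_j\rangle|>\sqrt\Lambda\,(2048\Lambda+x),\ \tau\ge j\big\}\le2e^{1-x}.$$
By (9), the event $\{\tau<j\}$ contributes at most $Ne^{-\Lambda}\le1$ to the $L^{2\Lambda}$ norm. This proves (7). $\square$

The main tool is the following lemma. It enlarges a uniform random set, keeping it exactly uniform, in such a way that the added elements nearly cancel in one prescribed array. In every other array they obey a Bernstein-type bound.

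**Lemma 3.** *Let $\Lambda\ge\max\{2,\log N\}$. Let $0\le a\le a+k\le N$ be integers, with $a$ and $a+k$ both within $\sqrt{N\Lambda}$ of $N/2$. Let $v$ be an array in a Euclidean space with $|v|_\infty\le1$.*

*There are random sets $A\subset A'\subset\{1,\dots,N\}$, uniformly distributed among the sets of sizes $a$ and $a+k$ respectively, such that the sums $D(f)=\sum_{i\in A'\setminus A}(f_i-\bar f)$ have the following properties. For every array $f$ in a Hilbert space,*
$$\|D(f)\|_r\ll\sqrt{rk}\,|f|_2+\Lambda|f|_\infty,\qquad2\le r\le\Lambda.\tag{10}$$
*For every orthogonal projection $P$ of rank $d\ge1$,*
$$\|PD(v)\|_\Lambda\ll\Lambda^3\sqrt d.\tag{11}$$

**Proof.** If $k=0$ or $N\le16\Lambda$, any nested pair of uniform sets works. Otherwise
$$N/4\le a<a+k\le3N/4,\qquad k\le2\sqrt{N\Lambda}.$$
Put $\Theta=\Lambda^{5/2}$. Let $Q$ be the spectral projection of $N^{-1}\sum(v_i-\bar v)^{\otimes2}$ corresponding to the eigenvalues at least $\Theta^2/k$. Apply Lemma 2 to the vectors $\eta_i=Q(v_i-\bar v)/2$ in the range $E$ of $Q$. If $E=\{0\}$, all densities below equal 1.

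*Step 1: construction.* Let $\varphi$ be the $N(0,\Lambda I)$ density on $E$. Put
$$g_j(y)=\mathbf E\varphi(y-h_j),\qquad w_{j,i}(y)=1-\Big\langle\frac{\mathbf E\,\psi_j\varphi(y-h_j)}{g_j(y)},\,\eta_i\Big\rangle,$$
$$w'_{j+1,i}(y)=\frac{(g_jw_{j,i})(y-\eta_i)}{g_{j+1}(y)}.$$
Then $1/2\le w_{j,i}\le3/2$. Since $\mathbf E\psi_j=0$, all the functions $g_jw_{j,i}$ and $g_jw'_{j,i}$ are probability densities. The average of $w_{j,i}(y)$ over all $i$ is 1 because $\bar\eta=0$. The same is true of $w'_{j,i}(y)$, by the transition rule of the chain.

For a set $A$ of size $a+j$, let $\alpha_j(A,y)$ be the average of $w_{j,i}(y)$ over $i\notin A$. Let $\alpha'_j(A,y)$ be the average of $w'_{j,i}(y)$ over $i\in A$. Denote by $\mathbf Q_j$ the product of the uniform law on such sets and the law with density $g_j$.

We build pairs $(A_j,G_j)$, $0\le j<k$, having density $\alpha_j$ with respect to $\mathbf Q_j$. Start with such a pair for $j=0$. Given the past, choose $i_j\notin A_j$ with probabilities proportional to $w_{j,i}(G_j)$, and put
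$$A_{j+1}=A_j\cup\{i_j\},\qquad G'_{j+1}=G_j+\eta_{i_j}.$$
The normalizing factor cancels $\alpha_j$. Hence $(A_j,i_j)$ is uniform among admissible pairs, and given this pair, $G_j$ has density $g_jw_{j,i_j}$. It follows that $A_{j+1}$ is uniform and that $(A_{j+1},G'_{j+1})$ has density $\alpha'_{j+1}$ with respect to $\mathbf Q_{j+1}$.

For $1\le j<k$, pass from $G'_j$ to $G_j$ by maximal coupling. That is, with probability
$$\pi_j=\big(1-\alpha_j/\alpha'_j\big)_+(A_j,G'_j)$$
make a *renewal*, drawing $G_j$ from the density proportional to $(\alpha_j-\alpha'_j)_+(A_j,\cdot)\,g_j$. Otherwise put $G_j=G'_j$. This gives $(A_j,G_j)$ the required density $\alpha_j$.

Finally, take $A=A_0$ and $A'=A_k$.

*Step 2: there are few renewals.* Let $r=2\Lambda$. We have $g_{j+1}(y)\ge(2N)^{-1}\sum_lg_j(y-\eta_l)$. The function $(x,y)\mapsto x^ry^{1-r}$ is jointly convex, so Jensen's inequality gives
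$$\int(w'_{j+1,i})^rg_{j+1}\le3^r\max_l\int\varphi(y-\eta_i)^r\varphi(y-\eta_l)^{1-r}\,dy\le3^re^{2r^2/\Lambda}=(3e^4)^r.$$
By (6), $\max_iw'_{j,i}$ is bounded in $L^r(g_j)$ by an absolute constant.

Apply (5) for each fixed $y$. It shows that $\alpha_j-1$ and $\alpha'_j-1$ have $L^r(\mathbf Q_j)$ norms $\ll\sqrt{\Lambda/N}$. Since $\alpha_j\ge1/2$,
$$\mathbf E\pi_j^r=\int\alpha'_j\,(1-\alpha_j/\alpha'_j)_+^r\,d\mathbf Q_j\le2^r\int|\alpha'_j-\alpha_j|^r\,d\mathbf Q_j.$$
By (4), the number $K$ of renewals therefore satisfies
$$\|K\|_{2\Lambda}\ll k\sqrt{\Lambda/N}+\Lambda\ll\Lambda.$$

*Step 3: linear images of $\eta$.* As in the Gaussian fixed point walk [10], the sum telescopes:
$$D(\eta)=G'_k-G_0+\sum_{j=1}^{k-1}(G'_j-G_j).$$
The last sum has at most $K$ nonzero terms. Both $G_j$ and $G'_j$ have density $g_j$. Let $\Gamma$ be a linear map from $E$ to a Hilbert space. By (7) and Minkowski's inequality, $\Gamma G_j$ and $\Gamma G'_j$ have $L^{2\Lambda}$ norms $\ll\Lambda^{3/2}\|\Gamma\|_{\rm HS}$. Hölder's inequality and (6) now give
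$$\|\Gamma D(\eta)\|_\Lambda\ll\Theta\,\|\Gamma\|_{\rm HS}.\tag{12}$$

*Step 4: arrays orthogonal to $\eta$.* Suppose that $\bar\zeta=0$ and $\sum\zeta_i\otimes\eta_i=0$, and let $2\le r\le\Lambda$. Since $w_{j,i}(y)$ is affine in $\eta_i$, we have $\sum_i\zeta_iw_{j,i}(y)=0$ for every $y$.

The conditional mean of $\zeta_{i_j}$ is $1/\alpha_j$ times the average of $\zeta_iw_{j,i}(G_j)$ over $i\notin A_j$. As $1/2\le\alpha_j\le3/2$, inequality (5) under $\mathbf Q_j$ shows that this mean has $L^r$ norm $\ll\sqrt{r/N}\,|\zeta|_\infty$. The sum of the $k$ conditional means thus has norm $\ll\Lambda|\zeta|_\infty$.

Every index is chosen with conditional probability at most $12/N$. So the conditional second moment of $\zeta_{i_j}$ is at most $12|\zeta|_2^2$. Lemma 1 gives
$$\|D(\zeta)\|_r\ll\sqrt{rk}\,|\zeta|_2+\Lambda|\zeta|_\infty.\tag{13}$$

*Step 5: conclusion.* For arbitrary $f$, least squares regression gives $f_i-\bar f=\Gamma\eta_i+\zeta_i$, where $\zeta$ is as in Step 4 and $|\Gamma\eta|_2^2+|\zeta|_2^2\le|f|_2^2$. The choice of $Q$ implies
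$$\Theta\|\Gamma\|_{\rm HS}\le2\sqrt k\,|f|_2.$$
Also $|\zeta|_\infty\le2|f|_\infty+\|\Gamma\|_{\rm HS}$. So (12) and (13) give (10).

For (11), write $PD(v)=2PD(\eta)+D(f)$ with $f_i=P(I-Q)(v_i-\bar v)$. Here $|f|_2^2\le d\Theta^2/k$ and $|f|_\infty\le2$. Apply (12) and (10). $\square$

**Proof of Theorem 2.** Increasing $n$ by a factor of at most 4, we may assume $n=2^L$ with $L\ge2$. Put
$$p=n^{-1/2},\qquad\lambda_0=Mn^{1/(2\gamma)},\qquad\lambda=\lambda_0d^{-1/\gamma}.$$

*Step 1: large jumps.* Write $Z=z(\omega,\theta)$, where $(\omega,\theta)$ is uniform on the unit square and $\|z(\omega,\theta)\|=\rho(\omega)$ is nonincreasing. Then $x\rho(x)^\gamma\le M^\gamma$. Let $z_1$ and $\rho_1$ equal $z$ and $\rho$ for $\omega<p$, and vanish for $\omega\ge p$.

Let $(\omega_i,\theta_i)$, with $\omega_1<\omega_2<\cdots$, be a unit rate Poisson process on $(0,\infty)\times(0,1)$. Take $\theta=\theta_1$. If $\omega_1<1$, take $\omega=\omega_1$. Otherwise draw $\omega$ from the density $e(1-e^{-x})$ on $(0,1)$. The pair $(\omega,\theta)$ is then uniform. Put
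$$V=z_1(\omega,\theta),\qquad W=\sum_iz_1(\omega_i,\theta_i),\qquad\nu=\mathbf 1\{\omega\ge p\}.$$
We have $\mathbf EV=\mathbf EW$ and
$$\|V-W\|\le\rho_1(\omega)\mathbf 1\{\omega_1\ge1\}+\rho_1(\omega_2)\,\#\{i:\omega_2\le\omega_i<\omega_2+1\}.$$
The last count is one plus a Poisson variable independent of $\omega_2$. The density of $\omega_2$ is at most $x$, and so is $1-e^{-x}$. Therefore
$$\mathbf E\|V-W\|^r\ll_r\int_0^px\rho(x)^r\,dx\le\lambda_0^r/n\qquad\text{for }r=2\text{ and }r=2\gamma.$$
Take independent copies $(V_j,W_j,\nu_j)$, $j\le n$, and let $\mathcal G$ be the $\sigma$-field they generate. By Lemma 1,
$$\Big\|\max_{s\le n}\Big\|\sum_{j\le s}(V_j-W_j)\Big\|\,\Big\|_{2\gamma}\ll_\gamma\lambda_0.\tag{14}$$

*Step 2: reduction to moving particles.* Let $\mu+U$, with $\mathbf EU=0$, have the conditional law of $Z$ given $\omega\ge p$. Then
$$\|\mu\|\le2\int_0^p\rho\le4p\lambda_0,\quad\|U\|\le2\lambda_0,\quad\|U\|_\gamma\le4M,\quad\mathbf E\|U^{[d]}\|^2\le2B_d^2.$$
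Split $U=U'+U''$ with $U'=U^{(d)}\mathbf 1\{\|U\|\le\lambda\}$, and put $\delta=\|U''\|_2$. Since $\delta^2\le2B_d^2+(4M)^\gamma\lambda^{2-\gamma}$, we have
$$n^{1/4}\delta\ll_\gamma n^{1/4}B_d+\lambda\sqrt d.\tag{15}$$

Independently of $\mathcal G$, place $\nu'_j$ particles at each site $j\le n$, where the $\nu'_j$ are independent Poisson$(1-p)$ variables. Give the particles independent marks distributed as $U$. The vectors
$$Y_j=W_j+\nu'_j\mu+(\text{sum of the marks at }j)$$
are i.i.d. with the accompanying law.

We shall change the configuration so that site $j$ carries exactly $\nu_j$ particles, and so that, given $\mathcal G$, the marks are still independent copies of $U$. Then
$$X_j=V_j+\nu_j\mu+(\text{sum of the new marks at }j)$$
are independent copies of $Z$. By (14) and Lemma 1, the terms $V_j-W_j$ and $(\nu_j-\nu'_j)\mu$ contribute $\ll_\gamma\lambda_0$ to $\|\Delta_n\|_{2\gamma}$. It remains to control the change in the partial sums of the marks.

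*Step 3: transfers.* We correct the counts on successively smaller dyadic intervals, in the manner of [1, 9].

A *transfer of order $l$* acts on two boxes, each a copy of $\{1,\dots,2^l\}$. They contain $N$ particles, of which $a$ are in the first box. Given these counts, the boxes contain independent i.i.d. samples of pairs $(U_i,s_i)$. Here $s_i$ is a uniform position in the box, independent of the mark $U_i$. The transfer changes $a$ to a prescribed number $a'$. If $N=0$, nothing is done.

Enumerate the particles in uniformly random order. The set $A$ of indices in the first box is then uniform and independent of the list $(U_i,s_i)_{i\le N}$. Put
$$k=|a-a'|,\qquad\kappa=N^{-1/2}\max\{|a-N/2|,\,|a'-N/2|\},$$
$$\Lambda_0=2\gamma+L,\qquad\Lambda=\Lambda_0+\kappa^2+\log N.$$
Conditionally on the list, apply Lemma 3 with the sizes $a$ and $a'$, taken in increasing order, and with the vectors
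$$v_i=\frac1{\lambda\sqrt{L+1}}\,\big(U'_i\,\mathbf 1\{s_i\in I\}\big)_I.$$
Here $I$ runs over the dyadic subintervals of $\{1,\dots,2^l\}$, so $|v|_\infty\le1$. The coupling in Lemma 3 is explicit and depends measurably on the list.

Draw the set of size $a'$ from its conditional law given $A$, and make it the new content of the first box. A particle that changes box keeps its mark and its position within the box. The new set is uniform given the list. Hence the boxes again contain independent i.i.d. samples.

The first transfer has order $L$. Its first box is $\{1,\dots,n\}$, with $a=\sum\nu'_j$ and $a'=\sum\nu_j$. Its second box is auxiliary: it starts with $a'$ fresh particles and is discarded afterwards.

Next, for $l=L-1,\dots,0$, perform a transfer between the two halves of every dyadic interval of length $2^{l+1}$, using independent randomization. The target $a'$ is the sum of the $\nu_j$ over the left half.

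By induction, after the transfers of order $l$ and given $\mathcal G$, the dyadic intervals of length $2^l$ contain independent i.i.d. samples. Their sizes are the corresponding sums of the $\nu_j$. For $l=0$ this is the configuration required in Step 2.

*Step 4: the error of one transfer.* We first check that $\|\kappa\|_r\ll\sqrt r$ for all $r\ge2$.

Let $l<L$. Given $N$, the variable $a$ is binomial with parameters $(N,1/2)$. The sites with $\nu_j=1$ form a uniform subset of size $N$, so (5) applies to $a'$. This gives the claim.

Let $l=L$. Both $a$ and $a'$ have mean $t=n(1-p)$, and their centered $L^r$ norms are $\ll\sqrt{rt}+r$. Now use $\kappa\le|\sqrt a-\sqrt{a'}|$ and
$$|\sqrt x-\sqrt t|\le\min\big\{|x-t|/\sqrt t,\ |x-t|^{1/2}\big\}.$$

In both cases $\mathbf EN\le2n$, so $\mathbf P\{\log N>\log(2n)+x\}\le e^{-x}$. These estimates give
$$\|k\|_r\ll r\,2^{l/2},\qquad\|\Lambda\|_{3\Lambda_0}\ll\Lambda_0.\tag{16}$$

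Let $I$ be a dyadic interval of length $2^{l'}$, where $l'\le l$. Let $T_I$ be the sum of the marks of the moved particles with $s_i\in I$. In the notation of Lemma 3,
$$T_I=D\big(U'\mathbf 1\{s\in I\}\big)+D\big(U''\mathbf 1\{s\in I\}\big)+\frac kN\sum_{i\le N}U_i\mathbf 1\{s_i\in I\}.$$
Let $2\le r\le\Lambda_0$. We bound the $L^r$ norms of the three terms conditionally on $N,a,a'$.

* By (11), the first is $\ll\lambda\sqrt{Ld}\,\Lambda^3$.
* By (4), the array $f_i=U''_i\mathbf 1\{s_i\in I\}$ satisfies $\big\||f|_2^2\big\|_r\ll2^{l'-l}\delta^2+r\lambda_0^2/N$. By (10) and $k\le N$, the second is therefore $\ll\sqrt{rk}\,2^{(l'-l)/2}\delta+\Lambda\lambda_0$.
* The third is a sum of independent centered vectors. By Lemma 1, it is $\ll(k/N)(\sqrt{rN}+r)\lambda_0\ll\Lambda\lambda_0$.

Since $\lambda_0\le\lambda\sqrt d$, we obtain from (16)
$$\|T_I\|_r\ll\Lambda_0^{7/2}\lambda\sqrt d+r\,2^{l/4}\,2^{(l'-l)/2}\,\delta.\tag{17}$$

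*Step 5: summation.* Fix $s\le n$. A transfer of order $l<L$ preserves the sum of the marks in its interval. So, for each $l\le L$, at most one transfer of order $l$ affects the sum of the marks at the sites $1,\dots,s$.

Up to sign, its effect is the sum of the moved marks whose positions lie in an initial or a final segment of the box. Such a segment is a disjoint union of dyadic intervals of distinct lengths. Hence, uniformly in $s$, the total change is at most
$$\sum_{0\le l'\le l\le L}\max\|T_I\|.$$
Here each maximum runs over all transfers of order $l$ and all $I$ of length $2^{l'}$. It has at most $2^{L-l'}$ terms.

Apply (6) and (17) with $r=2\gamma+L-l'$. The $L^{2\gamma}$ norm of the total change is
$$\ll_\gamma L^{11/2}\lambda\sqrt d+n^{1/4}\delta\sum_{l'\le l\le L}(2\gamma+L-l')\,2^{-(L-l)/4-(l-l')/2}\ll_\gamma L^{11/2}\lambda\sqrt d+n^{1/4}\delta.$$
Together with (15), this proves (2). $\square$

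**Proof of Theorem 3.** We use a lattice obstruction, as in [8], but the lattice is shifted by the centering.

Fix $t\ge1$ and put
$$\lambda_m=\min\{\sqrt t\,\sigma_m,\lambda\},\qquad V=\sum_m\lambda_m^2.$$
By continuity, we can choose $\lambda>0$ so that $\lambda^{\gamma-2}V=tB_0^\gamma$. Then $V\ge\lambda^2$. Indeed, otherwise all $\lambda_m<\lambda$, which forces $V=tB_0^2$ and $\lambda=B_0$, a contradiction.

Let $d=\lceil V/\lambda^2\rceil\le2V/\lambda^2$. At most $d$ indices have $\lambda_m=\lambda$, so $tB_d^2\le V$. Also $B_0^2\,t^{2/\gamma}d^{1-2/\gamma}\le2V$. Thus
$$(B_0/M)\,R(t)\le3\sqrt V.\tag{18}$$

Let the $\beta_m$ be independent Bernoulli variables with parameter $q=1/(2t)$. Put $Z_m=c\lambda_m(\beta_m-q)$, where $0<c\le1$. Then $\mathbf EZ_m^2\le\sigma_m^2$. By Lemma 1,
$$\mathbf E\|Z\|^\gamma\ll_\gamma c^\gamma\Big(B_0^\gamma+t^{-1}\sum_m\lambda_m^\gamma\Big)\le2c^\gamma B_0^\gamma.$$
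So (1) holds for a suitable $c=c(\gamma)$.

Put $S=\sum_{j\le n}X_j$ and $T=\sum_{j\le n}Y_j$. If $\lambda_m>0$, then $S_m/(c\lambda_m)\in\mathbf Z-nq$. Hence
$$\Big|\mathbf E\exp\frac{2\pi iT_m}{c\lambda_m}\Big|\ge\mathbf E\cos\frac{2\pi(T_m-S_m)}{c\lambda_m}\ge1-\frac{2\pi^2\,\mathbf E(T_m-S_m)^2}{c^2\lambda_m^2}.$$
For an accompanying construction, take $t=\sqrt n$. The left side equals $e^{-n(1-\cos2\pi q)}\le e^{-8nq^2}=e^{-2}$. For a Gaussian construction, take $t=n$. The left side equals $e^{-2\pi^2nq(1-q)}\le e^{-2}$.

In both cases, summing over $m$ gives $\mathbf E\|S-T\|^2\gg_\gamma V$. Now use (18). $\square$

**Proof of Theorem 4.** (a) By scaling, assume $B_d=1$. Let $Z_m=\pm\sigma_m$ for $m\le d$, with independent fair signs. Independently, let $Z^{[d]}$ equal each of the vectors $\pm e_m$, $m>d$, with probability $\sigma_m^2/2$.

Given a construction, subtract from $(\sum X_j,\sum Y_j)$ an independent copy of this pair, and call the result $(S,T)$. Then $S$ is a sum of $2n$ independent copies of $Z$, and $T$ is symmetric and infinitely divisible. Put $\delta=\|S-T\|_4\le2\|\Delta_n\|_4$. We may assume that $\delta$ is finite.

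Let $\phi(x)=\sin^2(\pi x/2)$ and $\Phi(x)=\sum_{m>d}\phi(x_m)$. Thus $\Phi(S)$ counts the odd coordinates of $S^{[d]}$. For integer $x$ and real $y$ we have $|\phi(y)-\phi(x)|=\phi(y-x)$. Therefore
$$\sum_{m>d}\mathbf E\big(\phi(S_m)-\phi(T_m)\big)^2\le\frac{\pi^2}4\delta^2,\qquad\|\Phi(S)-\Phi(T)\|_2\le\frac{\pi^2}4\delta^2.\tag{19}$$

Removing one summand decreases $\Phi(S)$ by 1, except with probability at most $2n\sigma_{d+1}^2$, in which case it increases $\Phi(S)$ by 1. The Efron–Stein inequality and a direct calculation give
$$\operatorname{Var}\Phi(S)\le16n^2\sigma_{d+1}^2\le\frac n4,\qquad\operatorname{Var}\phi(S_m)=\frac{1-(1-2\sigma_m^2)^{4n}}4\ge n\sigma_m^2.\tag{20}$$

In contrast, the variables $\phi(T_m)$ are nonnegatively correlated. To see this, write $\mathbf Ee^{i\langle u,T\rangle}=e^{-\Psi(u)}$. The Lévy–Khintchine formula and the inequality $(1-\cos x)(1-\cos y)\ge0$ give
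$$\Psi(u+v)+\Psi(u-v)\le2\Psi(u)+2\Psi(v).$$
Consequently,
$$\mathbf E\cos\langle u,T\rangle\cos\langle v,T\rangle=\tfrac12\big(e^{-\Psi(u+v)}+e^{-\Psi(u-v)}\big)\ge e^{-\Psi(u)}e^{-\Psi(v)}.$$
It follows that $\sum_{m>d}\operatorname{Var}\phi(T_m)\le\operatorname{Var}\Phi(T)$. Combining this with (19) and (20), we get
$$\sqrt n\le\big(\operatorname{Var}\Phi(T)\big)^{1/2}+\frac\pi2\delta\le\frac{\sqrt n}2+\frac{\pi^2}4\delta^2+\frac\pi2\delta.$$
Hence $\delta\gg n^{1/4}$.

(b) Let $p=16/\sqrt n$ and $\lambda=p^{-1/\gamma}\ge n^{1/(2\gamma)}/4$. Take $Z=\lambda(\beta-p)$, where $\beta$ is Bernoulli with parameter $p$. Then $\|Z\|_\gamma\le1$.

Suppose that $\mathbf P\{\Delta_n\le\lambda/20\}>1/2$. With probability greater than $1/2$, all the variables $W_j=Y_j/\lambda+p$ are then within $0.1$ of the corresponding $\beta_j$. Writing $W=W_1$, we deduce that
$$\eta:=\mathbf P\{\operatorname{dist}(W,\{0,1\})>0.1\}\le1/n.$$
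For large $n$, Chebyshev's inequality for the two binomial counts of values near 1 gives
$$p/3\le\mathbf P\{|W-1|\le0.1\}\le3p.$$
In particular, $\mathbf P\{|W|\le0.1\}\ge3/4$.

Write $W=W'+W''$ with i.i.d. terms. For some $x$ we have $\mathbf P\{|W'-x|\le0.1\}\ge3/4$. Then $\mathbf P\{|W-2x|\le0.2\}\ge9/16$, which forces $|x|\le0.15$. So $\mathbf P\{|W''|\le0.3\}\ge3/4$. By independence,
$$\mathbf P\{\operatorname{dist}(W',\{0,1\})>0.4\}\le4\eta/3,\qquad\mathbf P\{|W'-1|\le0.4\}^2\le\eta.$$
If $|W-1|\le0.1$, then $W'$ and $W''$ cannot both be within $0.4$ of zero. Hence
$$p/3\le2\sqrt\eta+8\eta/3\le5/\sqrt n,$$
which contradicts the choice of $p$. $\square$

## 3. Examples

We fix $\gamma>2$ and $M\ge B_0$, and compare worst-case errors over the class (1) for large $n$. Constants may depend on all parameters except $n$ and $t$.

**Example 1.** Let $\sigma_m^2=\exp\{-\alpha m^\beta\}$ with $\alpha,\beta>0$. Choosing $d$ of order $(\log^*t)^{1/\beta}$, we find
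$$R(t)\asymp t^{1/\gamma}(\log^*t)^{(\gamma-2)/(2\gamma\beta)}.$$
The accompanying error is $n^{1/(2\gamma)}$ up to logarithmic factors. The variable in Theorem 4(b) has variance tending to zero, so after multiplication by $M$ it satisfies (1) for large $n$. Thus no infinitely divisible law gives a smaller exponent.

**Example 2.** Let $\sigma_m^2=m^{-b}$ with $b>1$. The two terms in $R(t)$ balance when $d\asymp t^{(\gamma-2)/(b\gamma-2)}$. This gives
$$R(t)\asymp t^\vartheta,\qquad\vartheta=\frac{\gamma+2b-4}{2(b\gamma-2)}.$$
The Gaussian error is at least of order $n^\vartheta$. The accompanying error lies between the orders $n^{\vartheta/2}$ and $n^{\vartheta/2}(\log n)^6$.

For instance, let $b=2$ and $\gamma=4$. The Gaussian bound in [8, Example 3], with $\psi=11$, is $n^{0.49}$. No Gaussian bound for the class can be better than $n^{1/3}$. Theorem 2 gives $n^{1/6}(\log n)^6$.

**Example 3.** Let $\sigma_m^2=m^{-1}(\log^*m)^{-1-\tau}$ with $\tau>0$, so that $B_d^2\asymp(\log^*d)^{-\tau}$. For $d=\lceil n^{1/4}\rceil$ the first term of (2) is negligible, and
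$$\|\Delta_n\|_{2\gamma}\ll n^{1/4}(\log n)^{-\tau/2}.$$
Theorem 4(a) applies with $d=n$. So this order is exact, even among all infinitely divisible constructions. The exact Gaussian order, found in [8, Example 5], is $n^{1/2}(\log n)^{-\tau/2}$.

Two questions remain. We have not tried to find the best power of the logarithm in (2). We also do not know whether, in Example 2, some infinitely divisible law other than the accompanying one gives an exponent smaller than $\vartheta/2$.
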